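# Uniform Global Low-Gain Stability of Projected Integral Control Is Undecidable, Even Under the Kalman Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable discrete-time linear plant with a constant disturbance, under projected integral control with box constraints. Without constraints, an eigenvalue test on the DC gain decides whether the loop is globally exponentially stable at low gain, with a rate proportional to the gain. We show that with constraints no algorithm decides this property, for a fixed (large) number of inputs. This holds even for DC gains satisfying a strong form of the Kalman condition: the linear low-gain dynamics stay stable when any loops are opened, any leakage is added to the integrators, and the loop gains are retuned within a prescribed finite ratio. Within this class, the stabilizing values of one entry of the DC gain can form any effectively open subset of $(0,1)$. The equilibria in the construction saturate some inputs. As an example, we obtain a family which is low-gain stable at every rational parameter value, but on at most one percent of the parameter interval.

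## I. Introduction

Integral control is attractive largely because it can be certified with very little knowledge of the plant. Consider the model

$$x_{k+1}=Ax_k+Bu_k+B_ww,\qquad e_k=Cx_k+Du_k+D_ww,\tag{1}$$

where $A$ is Schur stable and $w$ is constant. Let $G$ and $G_w$ be the transfer matrices from $u$ and $w$ to $e$. By Davison's criterion [1], [2], the controller $\eta_{k+1}=\eta_k-\alpha e_k$, $u_k=K\eta_k$ is stabilizing for all small $\alpha>0$, with a decay rate proportional to $\alpha$, exactly when $-G(1)K$ is Hurwitz. Refinements of this test cover loops which are opened or detuned [3], [4].

For constrained inputs, Simpson-Porco [5] introduced a damped projected integral controller. He proved its low-gain stability when the equilibrium input-to-error map is strongly monotone; see [6], [7] for related results in continuous time. Monotonicity is only a sufficient condition, and it is natural to ask for the exact counterpart of Davison's test. The obvious starting point is to require stability of every linear system obtained by replacing the saturations with linear gains, as in Kalman's conjecture [8]. That conjecture is false [9], [10], but its counterexamples leave room for a finer test among the systems which satisfy its hypothesis.

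A separate line of work shows that stability of general nonlinear systems is undecidable. The closest result is that of Blondel, Bournez, Koiran and Tsitsiklis [11] for $x_{k+1}=\operatorname{sat}(Ax_k)$. Recent results treat linear predictive control [12], polynomial vector fields [13], [14], and ReLU Hawkes processes [15]. To our knowledge, none of these constructions keeps all linear modes of the system stable. This is a serious restriction, since a simulated machine normally reads its memory through an expanding linear mode.

*Contributions:* We prove that no exact algorithmic test exists, even under the Kalman condition with an arbitrarily large finite gain margin (Theorem III.1 and Corollary III.2). The result concerns linear plants, box constraints, and global exponential stability with a rate proportional to the gain. The proof has two new ingredients. The first is a ring of saturating integrators which evaluates a ReLU network exactly, although all its linearizations have small loop gain. The second is a clock with stable linearizations which runs only while the computation continues. We also use the stack encoding of [17], a version of Hooper's recursion [16] (see also [11], [13]), and the clocked simulation of maps by flows [18]. Quarter-square multiplication and frequency conversion are borrowed from analog circuit design.

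*Notation:* We write $y_+=\max\{y,0\}$, and take maxima and minima of vectors componentwise. The vector of ones is $\mathbf 1$, and $H_{II}$ is the principal submatrix of $H$ with index set $I$. The normal cone of $\Gamma$ is $\mathcal N_\Gamma$. A set is *effectively open* if it is the union of a recursively enumerable family of open intervals with rational endpoints.

## II. Problem Formulation

### A. Controller and Error-Zeroing Specification

Let $\Gamma\subset\mathbb R^p$ be a product of compact intervals of positive length. We connect (1) to the controller of [5],

$$\eta_{k+1}=(1-\lambda)\eta_k+\lambda\operatorname{Proj}_\Gamma(\eta_k-\alpha e_k),\qquad u_k=K\eta_k,\tag{2}$$

where $\eta_0\in\Gamma$, $\lambda\in(0,1]$, and $\alpha=T_{\rm s}/T_{\rm i}$ is the ratio of the sampling period to the integral time. For $\lambda=1$ this is the usual clamped integrator.

The equilibrium error is $H\eta+b$, where $H:=G(1)K$ and $b:=G_w(1)w$. Every pair $(H,b)$ arises from some stable plant. Closed-loop equilibria $(\bar x,\bar\eta)$ correspond to solutions $\bar\eta\in\Gamma$ of the specification

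$$\langle H\bar\eta+b,\ \eta-\bar\eta\rangle\ge0\qquad\text{for all }\eta\in\Gamma.\tag{3}$$

A solution is *nondegenerate* if $(H\bar\eta+b)_i\neq0$ whenever $\bar\eta_i$ is at an endpoint of its interval. The associated *reduced dynamics* are

$$\dot\eta\in-(H\eta+b)-\mathcal N_\Gamma(\eta).\tag{4}$$

Forward solutions of (4) exist, are unique, and depend continuously on the initial state [20].

### B. The Kalman Condition

Let $\Lambda\ge1$. We say that $H$ satisfies the *Kalman condition with gain margin $\Lambda$* if

$$-E(H_{II}+\Delta)\ \text{ is Hurwitz}$$

for every nonempty index set $I$, every diagonal $\Delta\succeq0$, and every diagonal $E$ with diagonal entries in $[1,\Lambda]$.

For $\Lambda=1$ this is Kalman's hypothesis for (4), whose scalar nonlinearities have slopes in $[0,\infty]$. It contains Davison's condition for the full system and for every choice of saturated inputs. It also makes all principal minors of $H$ positive, so (3) has exactly one solution for every $b$ [19].

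Strong monotonicity with respect to a diagonal $P\succ0$, that is, $PH+H^{\mathsf T}P\succ0$, implies the Kalman condition for every $\Lambda$. It also implies that all solutions of (4) converge. For $p\le2$, positive principal minors guarantee such a $P$ [22], so the Kalman condition settles the question for two inputs.

### C. Low-Gain Stability

We call the loop *low-gain stable* if there are $\alpha^\star,M,c>0$ such that

$$\|(x_k-\bar x,\eta_k-\bar\eta)\|\le Me^{-c\lambda\alpha k}\|(x_0-\bar x,\eta_0-\bar\eta)\|\tag{5}$$

for all $\alpha\in(0,\alpha^\star)$, all $\lambda\in(0,1]$, and all initial states. The next result reduces this property to (4).

**Proposition II.1 (Low-Gain Reduction).** *Let $H$ satisfy the Kalman condition, and let the solution $\bar\eta$ of (3) be nondegenerate. Then $\bar\eta$ is locally exponentially stable for (4), and the following hold.*

1. *If all solutions of (4) converge to $\bar\eta$, then (1)–(2) is low-gain stable.*
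2. *Otherwise it is not. There are an initial state and $r>0$ such that, for every $\tau>0$, all sufficiently small $\alpha$ and all $\lambda\in(0,1]$, we have $\|\eta_k-\bar\eta\|\ge r$ whenever $\lambda\alpha k\le\tau$.*

*Proof:* All constants below are independent of $\alpha$ and $\lambda$. Put $S=(I-A)^{-1}BK$ and $\xi_k=x_k-\bar x-S(\eta_k-\bar\eta)$. Then

$$\xi_{k+1}=A\xi_k-S(\eta_{k+1}-\eta_k),\qquad e_k=H\eta_k+b+C\xi_k.$$

Choose a norm with $|A\xi|\le a_0|\xi|$ and $a_0<1$. Since $\|\eta_{k+1}-\eta_k\|\le\lambda\alpha\|e_k\|$, for small $\alpha$ we have

$$|\xi_k|\le a_1^k|\xi_0|+C_0\alpha,\qquad a_1<1.\tag{6}$$

Moreover, $\eta_{k+1}=\eta_k-\lambda\alpha(e_k+n_k)$, where $\|n_k\|\le\|e_k\|$ and $n_k$ is normal to $\Gamma$ at a point within $\alpha\|e_k\|$ of $\eta_k$. Interpolate $\eta_k$ linearly on the time scale $t=\lambda\alpha k$. By the Arzelà–Ascoli theorem, the convergence theorem for differential inclusions [21] and uniqueness, the interpolants converge to solutions of (4) as $\alpha\to0$. The convergence is uniform over bounded time intervals, $\lambda\in(0,1]$, $\eta_0\in\Gamma$ and $|\xi_0|\le1$.

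Let $I$ index the interior coordinates of $\bar\eta$, and put $z=\eta_I-\bar\eta_I$ and $d=\sum_{i\notin I}|\eta_i-\bar\eta_i|$. In a fixed neighborhood of the equilibrium, and for small $\alpha$, the projection is inactive on $I$. By nondegeneracy, every other coordinate moves toward its endpoint by $\lambda\min\{\alpha|e_i|,|\eta_i-\bar\eta_i|\}$. In a Lyapunov norm for $-H_{II}$ we obtain

$$\begin{aligned}
d-d^+&\ge\lambda\alpha d,\\
|z^+|&\le(1-c_0\lambda\alpha)|z|+C_1\lambda\alpha(d+|\xi|),\\
|\xi^+|&\le a_0|\xi|+C_1\lambda\alpha(|z|+d+|\xi|)+C_1(d-d^+).
\end{aligned}$$

Thus $V=|z|+\frac{c_0}{2C_1}|\xi|+C_2d$ satisfies $V^+\le(1-c\lambda\alpha)V$ for large $C_2$ and small $\alpha$. This proves (5) on a fixed sublevel set of $V$. Letting $\alpha\to0$ proves local exponential stability for (4).

In case 1, compactness makes the convergence in (4) uniform. All trajectories with $|\xi_0|\le1$ therefore enter the sublevel set within $O(1/(\lambda\alpha))$ steps. By (6), a larger $\xi_0$ adds $O(1+\log|\xi_0|)$ steps, which costs only a factor $O(|\xi_0|)$ in the exponential bound. This gives (5).

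In case 2, some solution of (4) stays outside a neighborhood of $\bar\eta$. Start from its initial value, with $\xi_0=0$. $\square$

## III. Undecidability Under the Kalman Condition

### A. Main Result

**Theorem III.1 (Arbitrary Stability Sets Under the Kalman Condition).** *Let $U\subseteq(0,1)$ be effectively open. There is an integer $p$ with the following property. For every $\Lambda\ge1$ there are rational $H_0,H_1,b$, with only one nonzero entry in $H_1$, and a point $\bar\eta\in\Gamma=[0,1]^p$, such that for every $\theta\in(0,1)$ and $H=H_0+\theta H_1$:*

1. *$H$ satisfies the Kalman condition with gain margin $\Lambda$;*
2. *$\bar\eta$ is the unique solution of (3), and it is nondegenerate;*
3. *all solutions of (4) converge to $\bar\eta$ if and only if $\theta\in U$.*

*Consequently, for any stable plant (1) and gain $K$ with this pair $(H,b)$, the loop (1)–(2) is low-gain stable in the sense of (5) if and only if $\theta\in U$.*

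**Corollary III.2 (No Exact Test).** *There is a fixed $p$ such that the following holds for every $\Lambda\ge1$ and $\Gamma=[0,1]^p$. Consider the pairs $(H,b)$ which satisfy the Kalman condition with gain margin $\Lambda$ and have a nondegenerate solution of (3). No algorithm decides low-gain stability (5), or equivalently global asymptotic stability of (4), for the rational pairs in this class. No semialgebraic condition on $(H,b)$ characterizes it on this class.*

*Proof:* Let $U$ be the union of the intervals $(0.9\cdot2^{-n},1.1\cdot2^{-n})$ over those $n\ge1$ for which the $n$th Turing machine halts. A decision at $\theta=2^{-n}$ would solve the halting problem. Since $U$ has infinitely many components, it is not semialgebraic. $\square$

In particular, no linear matrix inequality of fixed size, with coefficients polynomial in $(H,b)$, turns the sufficient condition of [5] into an exact one.

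The scope of the result is as follows. The dimension $p$ is large, and $\bar\eta$ saturates some inputs. For $\theta\notin U$ we prove non-convergence for (4) and the loss of a uniform rate for (1)–(2). We do not claim non-convergence of (1)–(2) at each fixed gain.

### B. Proof of Theorem III.1

We may assume that $\Lambda$ is an integer. The plant variables are no longer needed, and we reuse their symbols.

A *unit* is a scalar variable with a compact interval and an affine differential equation. Its velocity is set to zero when it points out of the interval. A finite network of units is a system (4). Each unit will have the form $\dot y=-ly+v$, with *leak* $l>0$ and *drive* $v$. If $y$ starts at its lower limit $0$ at time $t_1$ and does not reach its upper limit, then

$$y(t)=\max_{t_1\le t'\le t}\int_{t'}^te^{-l(t-t'')}v(t'')\,dt''.\tag{7}$$

This is continuous and positively homogeneous in $v$.

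A *frozen version* of a network is obtained by dropping limits and constant terms, deleting any units, increasing any leaks, and multiplying each right-hand side by a factor in $[1,\Lambda]$. The Kalman condition says that all frozen versions are Hurwitz. We verify this by the small-gain theorem: if cutting some connections leaves a Hurwitz system whose loop transfer matrix has norm less than one on the imaginary axis, then the uncut system is Hurwitz.

For frozen oscillators we use the following bound. Let

$$Q=(i\nu/E_1+l_1)(i\nu/E_2+l_2)+\omega^2,\qquad \tilde\nu=\nu/\sqrt{E_1E_2}\in[\nu/\Lambda,\nu],$$

where $\nu\ge0$. Since $\operatorname{Re}Q=\omega^2-\tilde\nu^2+l_1l_2$ and $(\operatorname{Im}Q)^2\ge4l_1l_2\tilde\nu^2$,

$$|Q|^2\ge(\omega^2-\tilde\nu^2)^2+2l_1l_2\omega^2.\tag{8}$$

The proof has eight steps. Steps 1–2 encode $U$ in a ReLU recursion, Steps 3–5 build a processor which executes it, and Steps 6–8 add the clock.

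***Step #1 — A Program Without Initialization.*** An *instruction* is a rational affine map $F_i$ on $\mathbb R^d$ together with a guard $\mathcal D_i(\theta)\subseteq[0,1]^d$, which $F_i$ maps into $[0,1]^d$. The guard is defined by finitely many non-strict rational affine inequalities in $(y,\theta)$. A *run* is a sequence $y_{k+1}=F_{i_k}(y_k)$ with $y_k\in\mathcal D_{i_k}(\theta)$. It may start anywhere.

**Claim 1.** *There is a finite set of instructions which has an infinite run if and only if $\theta\notin U$.*

Instructions can implement any machine with finitely many stacks. The control state is a coordinate with equality guards. For the alphabet $\{0,\dots,m-1\}$, pushing $c$ is the map $y\mapsto(y+2c)/(2m)$. The top symbol is $c$ when $2c\le2my\le2c+1$, and popping is the inverse map on that interval. Every infinite word is encoded by a point of $[0,1]$. Conversely, every point behaves as a stack holding a finite or infinite word, and reading past the end blocks the run. An infinite run therefore gives a run of the stack machine from some infinite initial words.

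Consider the triples with $0\le j\le j'<2^n$ and $[j2^{-n},(j'+1)2^{-n}]\subset U$. By compactness they are recursively enumerable. Let $\mathcal E$ be a deterministic, non-halting stack machine which lists exactly these triples. To list one, it enters a *test state* with the $n$ binary digits of $j$ and $j'$ on two designated stacks, most significant digit on top.

Two extra coordinates $y_1,y_2$ mirror these stacks. Pushing a digit $c$ applies $y\mapsto(y+c)/2$, popping it applies the inverse, and bottom markers are ignored. Whatever their values in $[0,1]$ when $\mathcal E$ starts, at a test we have

$$y_1\in[j2^{-n},(j+1)2^{-n}],\qquad y_2\in[j'2^{-n},(j'+1)2^{-n}].$$

We allow the test to be passed only if $\theta\le y_1$ or $y_2\le\theta$, using one instruction for each alternative. If $\theta\notin U$, every test is passed. If $\theta\in U$, some listed triple has $(j+1)2^{-n}<\theta<j'2^{-n}$. Hence $\mathcal E$ blocks within a number $n_0$ of steps that depends only on $\theta$.

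To handle arbitrary initial states, take two more stacks $X,Y$ over $\{1,\#\}$, and define a procedure $\mathsf R(X,Y)$:

1. Push $\#$ on $X$. Push bottom markers and the initial configuration of $\mathcal E$ on the work stacks.
2. While $Y$ has $1$ on top: pop $Y$, call $\mathsf R(Y,X)$, push $1$ on $X$, and perform one step of $\mathcal E$.
3. While $X$ has $1$ on top: pop $X$, call $\mathsf R(Y,X)$, push $1$ on $Y$, and undo one step of $\mathcal E$.
4. Pop what line 1 pushed, and return.

The control state of $\mathcal E$ is kept on a work stack, and its steps are logged on another so that they can be undone. Return addresses have their own stack. The roles of $X$ and $Y$ are exchanged at every call and return. Each operation other than the loops and calls takes a bounded number of instructions.

The *budget* of a call $\mathsf R(X,Y)$ is the number of consecutive ones on top of $Y$. A call with finite budget $n$ makes calls only with budgets below $n$. By induction, it either blocks at a test, or performs the first $n$ steps of $\mathcal E$ and returns with all stacks and $y_1,y_2$ restored. A call with infinite budget performs every step of $\mathcal E$ unless it blocks. For $\theta\notin U$ this is an infinite run.

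Now let $\theta\in U$, and suppose that an infinite run exists. Every call made during the run has budget below $n_0$, and returns. Consider the invocation in which the run starts, and those to which it successively returns. None stays in line 2 forever, since the budgets there increase. None stays in line 3 forever, since that would require a call with infinite budget. So there are infinitely many such invocations.

Let $m_j$ be the number of consecutive ones on top of the stack $X$ of the $j$th invocation when it resumes. Whether it resumes in line 2 or in line 3, it finishes by pushing at least $m_j+1$ ones on its $Y$. Hence $m_{j+1}\ge m_j+1$. If $m_j\ge1$, it also makes a call with budget at least $m_j-1$. The budgets are therefore unbounded, a contradiction. This proves Claim 1.

***Step #2 — A Homogeneous ReLU Recursion.*** Duplicate each instruction, giving the two copies scale factors $\varsigma_i=2$ and $\varsigma_i=\frac12$. Number the resulting instructions $0,\dots,N-1$. Let $\zeta=(s,g,y)$, where $s$ is a scale and $g$ stores the future choice of instructions.

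Define the cone $\mathcal K_i$ by $2is\le2Ng\le(2i+1)s$, $0\le y\le s\mathbf 1$, and the homogenized inequalities for $y/s\in\mathcal D_i(\theta)$. Define the linear map

$$L_i\zeta=\varsigma_i\big(s,\ 2Ng-2is,\ sF_i(y/s)\big).$$

Let $v_i(\zeta)$ be the sum of the amounts by which $\zeta$ violates the inequalities of $\mathcal K_i$. On $\mathcal K_i$ we have $\|\zeta\|_\infty=s$, $0\le L_i\zeta\le2s\mathbf 1$, and $v_j\ge s$ for $j\neq i$. With $C=\max_j\|L_j\|_\infty$, the map

$$\Psi(\zeta)=\sum_j\big(L_j\zeta-Cv_j(\zeta)\mathbf 1\big)_+$$

therefore equals $L_i$ on $\mathcal K_i$. Introduce an alarm variable $a$, and set

$$\Phi_\theta(\zeta,a,\beta)=\Big(\min\{\Psi(\zeta),(\beta-a)_+\mathbf 1\},\ \min\{4a+\min_iv_i(\zeta)+(2s-\beta)_+,\ 8\beta\}\Big).$$

On the nonnegative orthant, consider

$$(\zeta_{k+1},a_{k+1})=\gamma_k\Phi_\theta(\zeta_k,a_k,\beta_k),\qquad\gamma_k\in[\tfrac12,2],\quad\beta_k\in[1,2].\tag{9}$$

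All entries of the right-hand side are at most $32$.

**Claim 2.** *Fix any such sequences $\gamma_k,\beta_k$. If $\theta\in U$, every orbit of (9) has $s_k=0$ for large $k$. If $\theta\notin U$, some orbit starting in the unit cube has $s_k\ge1/32$ for all $k$.*

Let $\theta\in U$. We have $a_{k+1}\ge\min\{2a_k,4\}$. So if some $a_k$ is positive, then eventually $a_k\ge4$ and $\zeta_k=0$. Otherwise each $\zeta_k$ lies in some $\mathcal K_{i_k}$ and $2s_k\le\beta_k$, so that $\zeta_{k+1}=\gamma_kL_{i_k}\zeta_k$. If $s_0>0$, then $y_k/s_k$ is an infinite run, contrary to Claim 1. Hence $s_k\equiv0$.

Let $\theta\notin U$. Follow an infinite run, with $s_0=1/8$ and $a_0=0$. Use the copy with factor $2$ when $s_k\le1/8$, and the other copy otherwise. This keeps $s_k\in[1/32,1/2]$ and determines the indices $i_k$. The choice $g_0=s_0\sum_{k\ge0}2i_k(2N)^{-k-1}$ gives $\zeta_k\in\mathcal K_{i_k}$ for all $k$. This proves Claim 2.

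The identities $\min\{x,y\}=x-(x-y)_+$ and $x=x_+-(-x)_+$ let us write $\Phi_\theta$ as a composition of layers $x\mapsto(W_jx)_+$, $j=1,\dots,\ell$. The parameter occurs only through the product $\theta s$. We may thus take one entry of $W_1$ equal to $\theta$ and all other entries rational. By adding identity layers, we assume $\ell\ge4$.

***Step #3 — Gates.*** Choose a rational $\Omega$ such that $T=2\pi/\Omega$ and $T_0=T/\ell$ satisfy $T_0\in[10,11]$. The processor has a single input $q(t)\in[-1,1]$. Call $q$ *regular* if, for every large $t$, it is within $6\epsilon$ of a time shift of $\cos\Omega t$ on $[t-L,t+L]$. The constants $\epsilon$ and $L$ are fixed in Step 5.

Add the unit $\dot{\tilde q}=\Omega(q-\tilde q)$ on $[-2,2]$. Its steady response to $\cos\Omega t$ is $(\cos\Omega t+\sin\Omega t)/2$. Two shifted cosines which fit $q$ over a common period have nearly the same phase. Hence, for small $\epsilon$ and large $L$, a regular input has *ticks* $t_0<t_1<\cdots$ with $|t_{k+1}-t_k-T|\le1/4$ and the following property. On $|t-t_k|\le3T$, the pair $(q,2\tilde q-q)$ is as close as we please to $(\cos\Omega(t-t_k),\sin\Omega(t-t_k))$.

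Let $J$ be a closed interval with midpoint $t_J$ and length $|J|\le13$, and let $\sigma\le1/100$. The function

$$\cos\big(\Omega(|J|+\sigma)/2\big)-\cos\Omega(t-t_J)$$

is affine in $(\cos\Omega t,\sin\Omega t)$, with a positive constant term. It is negative within distance $\sigma/4$ of $J+T\mathbb Z$, and positive at distance at least $3\sigma/4$. Approximate its coefficients by rationals, substitute $(q,2\tilde q-q)$, and multiply by a large integer. Use the result as the drive of a *gate* $\chi_J$, with interval $[0,1]$ and leak $1$.

For regular $q$ and $|t-t_k|\le2T$, we then have $\chi_J=0$ on the windows $t_k+J+T\mathbb Z$, and $\chi_J=1$ at distance at least $\sigma$ from them. When $q$ and $\tilde q$ are near zero, $\chi_J$ is pushed strictly against $1$.

A unit is *gated by $J$* if $-M\chi_J$ is added to its drive. We use one constant $M$, so large that $\chi_J=1$ sends the unit to its lower limit within time $\sigma$, whatever the other units do. A gated unit follows its nominal equation in the windows. It rests at its lower limit at distance at least $2\sigma$ from them. In between, the gate can only decrease its drive.

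***Step #4 — Exact Evaluation of One Layer.*** Each layer has a vector of units called *registers*. Layer $\ell$ is identified with layer $0$, which stores $(\zeta,a)$. Stage $j$ reads layer $j-1$ and writes layer $j$. It has a large integer frequency $\omega=\omega_j$, and we require $\sigma\le1/(100\omega)$.

In this step $q$ is regular, and times and windows are measured from $t_k+(j-1)T_0$. Units have lower limit $0$ unless stated otherwise. Unspecified upper limits will be too large to affect the calculation.

*(a) Ramp.* Take two units on $[0,1]$:

$$\dot r_0=-r_0+M\chi_{[0,5]},\qquad\dot r_1=-r_1+r_0-M\chi_{[0,5]}.$$

At $t=-2\sigma$ they equal $1$ and $0$. Hence, on $[0,5]$,

$$r_0=re^{-t},\qquad r_1=\tau r_0,\qquad\tau:=t+t_*,$$

for some $r\in[\frac12,1]$ and $t_*\in[0,3\sigma]$.

The inputs of the stage are the registers of layer $j-1$. Stage 1 has the extra input $2r_0$, which supplies $\beta_k=2r\in[1,2]$. Each scalar input has the form $x(t)=x^\circ e^{-t}$ on $[0,5]$; for registers this follows from (f). Here $0\le x^\circ\le R$ for a known rational bound $R$. Parts (b)–(e) are built separately for each scalar input.

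*(b) Multiplication by time.* Take two units gated by $[\frac14,5]$:

$$\dot y^\pm=-y^\pm+4R(r_1-r_0)\pm x.$$

Their drives are $e^{-t}(4Rr(\tau-1)\pm x^\circ)$, which are nonpositive for $\tau\le\frac12$ and nonnegative for $\tau\ge\frac32$. The units thus remain at zero while the gate switches off, and (7) gives

$$y^\pm=e^{-t}\,\frac{\big(4Rr(\tau-1)\pm x^\circ\big)_+^2}{8Rr}.$$

Therefore $\frac12(y^+-y^-)=(\tau-1)x$ for $\tau\ge\frac32$.

*(c) Starting signal.* Take the unit $\dot u=-u+\frac12(y^+-y^-)-2x$, gated by $[2,5]$. From $t=2-2\sigma$ on, its nominal drive is $(\tau-3)x$. Thus $u=\frac12(\tau-3)_+^2\,x$ on $[0,5]$.

*(d) Resonators.* Put $d_0=u$. For $n=1,\dots,6$, take four units on $[-R',R']$, gated by $[\frac14,5]$:

$$\begin{aligned}
\dot v_n&=-v_n+\omega w_n,&\qquad\dot w_n&=-w_n-\omega v_n+\omega d_{n-1},\\
\dot v_n'&=-v_n'+\omega w_n',&\dot w_n'&=-w_n'-\omega v_n',
\end{aligned}$$

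and put $d_n=v_n-v_n'$. The primed and unprimed copies start from the same corner and receive the same gate. By induction on $n$, they agree until $\tau=3$.

The limits cannot increase the Euclidean norm of a copy. So at $\tau=3$ this norm is at most $\sqrt2e^{-2}R'<R'/2$. For large $R'$, neither copy reaches a limit between then and $t=5$. Their difference is then a linear response from rest, and

$$d_6=\omega^{-2}\psi\big(\omega(\tau-3)\big)\,x,$$

where $\psi$ has Laplace transform $s^{-3}(s^2+1)^{-6}$. Partial fractions give

$$\psi(z)=cz^5\big(\sin(z-z_0)+O(1/z)\big)\qquad(z\to\infty)$$

for constants $c>0$ and $z_0$.

*(e) Pulse.* Choose $z_1\in z_0+2\pi\mathbb Z$ with $|z_1-\omega|\le\pi$. Take the unit

$$\dot o=-(1+\omega)o+\omega d_6,$$

gated by the window $\omega(t-3)-z_1\in[-\frac\pi2,\frac{3\pi}2]$. This window lies within $O(1/\omega)$ of $t=4$.

Put $\vartheta=\omega(\tau-3)-z_1$. Near the window, $d_6=c\omega^3(\sin\vartheta+O(1/\omega))x$. By (7), the ungated solution starting from zero at $\vartheta=-\pi/2$ is $o=\phi(\tau)x$, where $\phi\ge0$ does not depend on $x^\circ$ or $t_*$.

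As $\omega\to\infty$, the function $\phi/(c\omega^3)$ converges to the solution of $dy/d\vartheta=-y+\sin\vartheta$ with lower limit $0$. That solution leaves zero at $\vartheta=0$, equals $\frac12(\sin\vartheta-\cos\vartheta+e^{-\vartheta})$, and returns to zero before $4\pi/3$. The drive is strictly negative on $[4\pi/3,5\pi/3]$, so $\phi=0$ on $[1.4\pi,5\pi/3]$ for large $\omega$.

The gate switches within $0.05$ of $\vartheta=-\pi/2$ and $\vartheta=3\pi/2$. There $o=0$ and its drive is nonpositive, so the switching has no effect. Extending $\phi$ by zero, we have $o=\phi(\tau)x^\circ e^{-t}$ exactly, throughout the period. Moreover, $\int\phi\,d\tau\ge c'\omega^2$ for a constant $c'>0$.

*(f) Registers.* Collect the pulse units in a vector $o$. The registers of layer $j$ obey $\dot x'=-x'+\kappa_jW_jo$, gated by $[3,T_0+5]$. They are zero before the pulse. All pulses have the same nonnegative shape, so each drive has a constant sign. After the pulse and until the end of the window, (7) gives

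$$x'(t)=\gamma^{(j)}e^{-(t-T_0)}(W_jx^\circ)_+,\qquad\gamma^{(j)}:=\kappa_je^{-T_0}\int\phi\,d\tau.\tag{10}$$

Earlier in the window, the same expression is an upper bound. Choose a rational $\kappa_j$ with $1\le\gamma^{(j)}\le(3/2)^{1/\ell}$. Then $\kappa_j=O(\omega_j^{-2})$.

***Step #5 — Closing the Ring.*** Set $\omega_j=(4\Lambda)^j\omega_0$. Consider any frozen version, and cut the connections from layer 0 to stage 1. What remains is block triangular. Its diagonal blocks are scalar lags and damped resonators, so it is Hurwitz. Its transfer functions are bounded uniformly over all frozen versions and all $\theta$.

At frequency $\nu$, the gain from $x$ to $u$ is at most $3$. The gain from $d_6$ to $o$ is at most $1$, and that from $o$ to $x'$ is at most $\kappa_j\|W_j\|$. The gain from $d_{n-1}$ to $d_n$ is $\omega_j^2/|Q|$, or zero if $v_n$ or $w_n$ is deleted. By (8) it is at most $\omega_j$, and it is at most $2$ unless $\nu\in(\omega_j/2,2\Lambda\omega_j)$.

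These frequency intervals are disjoint, so at most one stage resonates at any $\nu$. The loop gain is therefore at most

$$\omega_\ell^6\,2^{6\ell}\prod_{j=1}^\ell3\kappa_j\|W_j\|=O(\omega_0^{6-2\ell}).\tag{11}$$

Since $\ell\ge4$, this tends to zero. We now fix the constants, in the following order.

- Choose an integer $\omega_0$ so that Step 4(e) applies and (11) is at most $\frac12$.
- Give layer 0 an upper limit above $32e^{T_0}$. Proceed once around the ring, choosing the other limits so large that Step 4 is valid for every content of layer 0. These choices do not affect (11).
- Choose $\sigma$, the gates, and $M$.
- Choose $L$ and a rational $\epsilon\le10^{-4}$ as required in Step 3.

By (10) and homogeneity, the contents of layer 0 at successive ticks obey (9), with

$$\gamma_k=e^{T-(t_{k+1}-t_k)}\prod_j\gamma^{(j)}\in[\tfrac12,2].$$

The bound $32$ in (9) shows that writing to layer 0 never reaches its upper limit. The sequences $\gamma_k,\beta_k$ do not depend on the registers.

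Finally, add the output unit $\dot f=-f+s$ on $[-1,1]$, where $s$ is the scale register of layer 0.

**Claim 3.** *There are constants $C_{\rm p}$ and $f_0>0$, with $f_0$ rational, such that:*

- **(P1)** *Every frozen version of the processor is Hurwitz, with gain at most $C_{\rm p}$ from $q$ to $f$.*
- **(P2)** *If $q\to0$, the processor converges to a nondegenerate equilibrium which is independent of $\theta$ and has $f=0$.*
- **(P3)** *If $q$ is regular and $\theta\in U$, then $f\to0$.*
- **(P4)** *If $q$ is regular and $\theta\notin U$, some solution on $[t_0,\infty)$ has $f\ge f_0$ throughout.*

Property (P1) follows from (11) and the small-gain theorem. For (P2), all gates reach $1$. The ramp units and gated units are then pushed strictly against their limits, while $\tilde q$ and $f$ tend to the interior value $0$. For (P3), Claim 2 gives $s_k=0$ for large $k$. By (10), $s(t)$ then vanishes identically.

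For (P4), take any solution. At $t_0$, overwrite layer 0 with the initial state from Claim 2 and set $f=1$. Then $s\ge0$ always, and $s(t)\ge e^{-(t-t_k)}/32$ on $[t_k,t_k+1]$. It follows that $f\ge e^{-T-2}/32$. This proves Claim 3.

From now on we divide all processor equations by $\Omega$ and rescale $L$. Regular inputs are then close to shifts of $\cos t$, and Claim 3 is unchanged.

***Step #6 — The Clock.*** Let $\mu=5\Lambda$, and choose rationals $c_1\in(e^{-5.1\mu},e^{-5.05\mu})$ and $c_2\in(e^{-4.2\mu},e^{-4.1\mu})$. Add the units

$$\begin{aligned}
\dot q&=-\delta q+v,&\qquad\dot v&=-\delta v-q+20\delta z_5,\\
\dot z_1&=-\mu z_1+M'(q-h-1+3\epsilon),&\dot z_2&=-\mu z_2+M'z_1,\\
\dot z_3&=-\mu z_3+M'(z_2-c_1),&\dot z_4&=\mu(1-z_4)+M'(z_3-1),\\
\dot z_5&=-\mu z_5+M'(z_4-1+c_2),&\dot h&=\delta(-h+2-2f/f_0).
\end{aligned}\tag{12}$$

Here $q,v,z_2\in[-1,1]$, and the other units lie in $[0,1]$. The chain $z_1,\dots,z_5$ answers each high peak of $q$ with a delayed push. The unit $h$ disables the chain when $f$ stays small.

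Choose the integer $M'$ so large that the following two properties hold, regardless of $\delta$.

- **(C1)** *If $q-h\le1-4\epsilon$ on an interval, then $z_5=0$ on that interval after its first $2\pi$ time units.*
- **(C2)** *Suppose that $h=0$, and that $(q,v)$ is within $2\epsilon$ of a shift of $(\cos t,-\sin t)$, on an interval of length $6\pi$. Then $\int z_5v\,dt\ge\frac13$ over its last $2\pi$ time units.*

For (C1), $z_1$ reaches zero within time $0.1$. Then $z_2$ is below $c_1$ by a fixed margin from time $5.3$ on, and $z_3,z_4,z_5$ reach zero in turn.

For (C2), measure time from a peak of the cosine. For large $M'$ we obtain the following, in order.

1. $z_1=1$ on $[0,\sqrt\epsilon]$, and $z_1=0$ on $[0.05,2\pi-0.05]$.
2. $z_2(\sqrt\epsilon)=1$, so $e^{-\mu t}\le z_2\le e^{-\mu(t-0.05)}$ on $[0.05,2\pi-0.05]$.
3. $z_3=1$ on $[0.1,5]$, and $z_3=0$ on $[5.2,2\pi-0.05]$.
4. $z_4=0$ on $[5.3,2\pi-0.05]$. In each later period, therefore, $1-z_4\ge e^{-\mu(t+0.05)}$ for $t\ge-0.05$, and $1-z_4\le e^{-\mu(t-0.1)}$ on $[0.1,5]$.
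5. From time $5.4$ after the first complete peak, $z_5=1$ on $[4.5,5]$ and $z_5=0$ outside $[4,5.4]$, modulo $2\pi$.

Since $v>0$ on $[4,5.4]$ and $v>0.9$ on $[4.5,5]$, (C2) follows.

***Step #7 — The Kalman Condition.*** Consider a frozen version of (12), with input $f$ and output $q$. If one of $q,v,z_1,\dots,z_5$ is deleted, it is block triangular and Hurwitz, and its gain is zero.

Otherwise, at frequency $\nu\ge0$ we have $Qq=Z(q-h)$. Here $Q$ is as in (8), with $\omega=1$ and $l_1,l_2\ge\delta$, and

$$Z=20\delta\prod_{n=1}^5\frac{M'}{i\nu/E_n'+\mu_n},\qquad\mu_n\ge\mu,\quad E_n'\in[1,\Lambda].$$

Thus $|Z|\le C_Z\delta$, with $C_Z$ independent of $\delta$. Take $C_Z\delta\le\frac14$, and let $\varkappa\in[0,1]$.

- For $\nu\notin[\frac12,2\Lambda]$, (8) gives $|Q|\ge\frac34$, so $|Q-\varkappa Z|\ge\frac12$.
- For $\nu\in[\frac12,2\Lambda]$, the phase lag of $Z$ lies between $0$ and $5\cdot2\Lambda/\mu=2<\pi$. Hence $\operatorname{Im}Z\le0$, and $|Q-\varkappa Z|\ge\operatorname{Im}Q\ge\delta/\Lambda$.

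No eigenvalue therefore crosses the imaginary axis as the gain of the chain is scaled from $\varkappa=0$ to $\varkappa=1$. The frozen clock is Hurwitz.

Its gain from $h$ to $q$ is at most $2C_Z\delta$ in the first frequency range, and at most $C_Z\Lambda$ in the second. Its gain from $f$ to $h$ is at most $2/f_0$ always, and at most $4\Lambda\delta/f_0$ in the second range. The gain from $f$ to $q$ is thus $O(\delta)$, uniformly over frozen versions.

By (P1) and the small-gain theorem, the whole network satisfies the Kalman condition with gain margin $\Lambda$ for all small $\delta$.

***Step #8 — Global Behavior.*** Put $\rho=\|(q,v)\|$. First consider $\dot q=v$, $\dot v=-q$ on $[-1,1]^2$. A solution with $\rho>1$ meets a side of the square within a quarter turn, and slides to its midpoint within time $1$. So after time $3$ every solution is a rotation with radius at most $1$.

This flow is nonexpansive, and (12) perturbs its velocity by at most $22\delta$. Let $L'=\max\{L,6\pi\}$. Fix a rational $\delta$ as in Step 7 with $22\delta(2L'+3)\le\epsilon/4$. Every solution of the full network then has the following property.

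- **(C3)** *For $t\ge L'+3$, the pair $(q,v)$ is within $\epsilon/4$ of a rotation with radius at most $1$ on $[t-L',t+L']$. In particular, $\rho$ varies by at most $\epsilon/2$ there.*

The network has an equilibrium $\bar\eta$ at which the processor is as in (P2), $q=v=z_1=\dots=z_5=0$, and $h=1$. The units $q,v,z_2$ are interior there, and the other clock units are pushed strictly against their limits. So $\bar\eta$ is nondegenerate and independent of $\theta$. It is unique by the Kalman condition. By (P2) and (12), every solution with $\rho\to0$ converges to $\bar\eta$.

*Suppose that $\theta\in U$,* and take any solution. Assume first that $\rho(t_1)\le1-5\epsilon$ for some $t_1\ge L'+3$. By (C3) and (C1), $z_5=0$ from $t_1$ on, for as long as $\rho\le1-4\epsilon$. During that time $\dot\rho=-\delta\rho$. So this lasts forever, and $\rho\to0$.

If there is no such $t_1$, then $q$ is regular by (C3). Property (P3) gives $f\to0$, so $h$ reaches $1$ and stays there. By (C1), eventually $z_5=0$ and $\dot\rho\le-\delta\rho$, a contradiction. Hence every solution converges to $\bar\eta$.

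*Suppose that $\theta\notin U$.* Run the clock alone from $(q,v)=(1,0)$, with $h$ held at zero. We claim that $\rho>1-\epsilon$ forever. If not, let $t_1$ be the first time at which $\rho=1-\epsilon$. Since $|\dot\rho|\le22\delta$ when $\rho<1$, we have $t_1\ge L'+3$.

By (C3), on $[t_1-6\pi,t_1]$ we have $\rho<1$, and (C2) applies. The limits on $q$ and $v$ are inactive there, so

$$\tfrac12\rho(t_1)^2-\tfrac12\rho(t_1-2\pi)^2=\delta\int_{t_1-2\pi}^{t_1}(20z_5v-\rho^2)\,dt\ge\delta\big(\tfrac{20}3-2\pi\big)>0.$$

This contradicts the choice of $t_1$, and proves the claim.

By (C3), this signal $q$ is regular. Property (P4) supplies a processor solution with $f\ge f_0$. The drive of $h$ is then nonpositive, so $h\equiv0$ does satisfy its equation. We have obtained a solution of the full network which does not converge to $\bar\eta$.

It remains to map each interval onto $[0,1]$ by an increasing rational affine map. This preserves the form (4) and changes $H$ by a diagonal similarity, which preserves the Kalman condition. The parameter $\theta$ occurs in a single coefficient. That coefficient multiplies a pulse unit with lower limit $0$, so $b$ remains independent of $\theta$. The last assertion of the theorem follows from Proposition II.1. $\square$

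## IV. Example: Stability at Every Rational Parameter

We illustrate the result with an uncertain plant for which gridding the parameter is misleading. Enumerate the rationals in $(0,1)$ as $\theta_1,\theta_2,\dots$, and put

$$U=(0,1)\cap\bigcup_{n\ge1}\Big(\theta_n-\frac{2^{-n}}{200},\ \theta_n+\frac{2^{-n}}{200}\Big).$$

This set is effectively open and has measure at most $0.01$. Apply Theorem III.1 with $\Lambda=10^6$, and consider

$$x_{k+1}=u_k,\qquad e_k=(H_0+\theta H_1)x_k+b,\qquad u_k\in[0,1]^p,$$

under the controller (2) with $K=I$.

For every $\theta\in(0,1)$, the specification (3) has a unique solution, which is locally exponentially stable at low gain. The linear low-gain dynamics tolerate any opened loops, any leakage, and independent gain changes over six orders of magnitude. For every rational $\theta$, the constrained loop also satisfies the global estimate (5). Nevertheless, on at least $99\%$ of the parameter interval, (5) fails and the reduced dynamics sustain an oscillation.

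## V. Conclusions

Davison's test has no exact algorithmic counterpart for projected integral control with box constraints. Global exponential stability with a rate proportional to the gain is undecidable for a fixed number of inputs. This remains true when the specification is uniquely solvable for every disturbance and the Kalman condition holds with any prescribed finite gain margin. Every sufficient condition that can be decided algorithmically, including strong monotonicity, must therefore miss some stable plants in this class.

Our construction keeps the resonant frequencies of different stages apart, which requires a finite gain margin. Whether undecidability persists under robust $D$-stability [4], which allows unlimited detuning, remains open. So do the smallest number of inputs for which the result holds, and the case where the equilibrium must lie in the interior of $\Gamma$.

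## References

[1] E. J. Davison, "Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[2] M. Morari, "Robust stability of systems with integral control," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[3] P. Campo and M. Morari, "Achievable closed-loop properties of systems under decentralized control: Conditions involving the steady-state gain," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[4] J.-P. Casasanta and J. W. Simpson-Porco, "A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems," arXiv:2603.13608, 2026.

[5] J. W. Simpson-Porco, "Low-gain stability of projected integral control for input-constrained discrete-time nonlinear systems," arXiv:2103.06836, 2021.

[6] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

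[7] P. Lorenzetti and G. Weiss, "PI control of stable nonlinear plants using projected dynamical systems," *Automatica*, 2022.

[8] R. E. Kalman, "Physical and mathematical mechanisms of instability in nonlinear automatic control systems," *Trans. ASME*, vol. 79, 1957.

[9] N. E. Barabanov, "On the Kalman problem," *Siberian Math. J.*, vol. 29, 1988.

[10] J. Bernat and J. Llibre, "Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3," *Dyn. Contin. Discrete Impuls. Syst.*, vol. 2, 1996.

[11] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[12] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[13] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

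[14] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[15] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766, 2026.

[16] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, 1966.

[17] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[18] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[19] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[20] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

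[21] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[22] G. W. Cross, "Three types of matrix stability," *Linear Algebra Appl.*, vol. 20, 1978.
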